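# Network-Oblivious Scheduling of Precedence-Constrained Tasks from a Fixed List

Claude

*Autonomous unpublished manuscript*

## Abstract

A task graph is often run from a static plan: the tasks are put in one topological list and assigned to machines, and each machine works through its share in list order. We show that on $m$ identical machines every list has a good assignment. Let $W$ be the total work and $P$ the critical path length. Without communication delays, we compute in polynomial time an assignment of makespan at most $W/m+(1-1/m)P$ for tasks of equal size, and at most $36W/m+P$ for arbitrary sizes. For equal sizes, the worst-case cost of a prescribed list is exactly a factor $2-1/m$.

Consequently, on identical machines one plan, computed without the link speeds, has makespan at most $(2-1/m)\mathrm{OPT}+C$ for equal sizes, or $37\,\mathrm{OPT}+C$ for arbitrary sizes, on every network. Here $\mathrm{OPT}$ is the optimum without communication, and $C$ is the largest data volume of a path divided by the slowest link speed. On related machines, the best coefficient of $\mathrm{OPT}$ in such a guarantee is $\Theta(\sqrt m)$.

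## 1 Introduction

This paper asks whether a scheduler must know the network in order to cope with communication delays. The question arises whenever a computational graph is compiled once and then deployed on different clusters. The compiler fixes a queue of tasks for each device. It knows how much data each edge carries, but not how fast the links will be.

The classical guarantees come from greedy rules. On identical machines without communication, Graham [2] showed that avoiding needless idle time gives makespan at most $W/m+(1-1/m)P\le(2-1/m)\mathrm{OPT}$. Hwang, Chow, Anger and Lee [3] allowed communication and obtained $(2-1/m)\mathrm{OPT}+C$ with the Earliest Time First rule (ETF). Su, Ren, Vardi and Wierman [1] combined ETF with the speed groups of [4, 5]. Their scheduler, GETF, achieves $O(\log m/\log\log m)\mathrm{OPT}+C$ on related machines. Both of these bounds pay for the communication of one path exactly once.

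In all three rules, the order on a machine depends on when tasks become ready. Even in Graham's algorithm the list only sets priorities, and a machine skips any task that is blocked. Su et al. [1, Section 3.3] point out that if tasks are placed in list order instead, the idle time before a task is no longer bounded by its communication time, and their analysis breaks down. This suggests two questions. *Is anything really lost when the machines must follow a given list? And can one list and one assignment attain the guarantee of ETF, or of GETF, on all networks at once?*

**Contributions.** We answer both questions for the makespan.

- On identical machines with equal task sizes and no communication, every list has an assignment that meets Graham's bound. The resulting ratio $2-1/m$ is best possible. For arbitrary sizes, without preemption, we obtain $36W/m+P$.
- On identical machines, one plan attains $(2-1/m)\mathrm{OPT}+C$ on every network for equal sizes, and $37\,\mathrm{OPT}+C$ for arbitrary sizes.
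- On related machines, the worst-case factor for both questions is $\Theta(\sqrt m)$. Thus no plan made without the link speeds can match GETF in general.

Our assignment is not greedy, and may leave machines idle while tasks are ready. It comes from $m-1$ monotone thresholds that are raised until a *Balance Principle* holds. The idle time is then charged to $m-1$ sequences of tasks, one per threshold, in place of the single chain used in greedy analyses.

**Related literature.** Scheduling under a prescribed order has been studied for independent jobs. Bosman et al. [6] give a constant-factor approximation for weighted completion time, and Berger, Rouhani and Schröder [7] minimize the number of machines under deadlines. Both compare with the best schedule that obeys the order. We allow precedence constraints and compare with the unrestricted optimum.

With precedence constraints, the problem appears in computer architecture as the steering of a program's instructions to in-order queues [8]. Salverda and Zilles [9] find that such designs need either many queues or careful interleaving of dependence chains. Our first theorem shows that a good interleaving always exists, and can be found when the whole graph is known. We know of no earlier worst-case guarantee for this problem beyond the trivial factor $m$.

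Since [1], polylogarithmic approximations have been found for uniform delays [10, 11] and for certain job and machine delays [12], and hardness results have been proved for general non-uniform delays [13, 14]. These works take the delays as input and compare with the optimum under those delays, which is a different benchmark. We borrow the term *network-oblivious* from Bilardi et al. [15], who design parallel algorithms for specific problems.

Several of our tools have precedents. For two machines, our threshold is essentially an isotonic median regression [16]. Repeated removal of heavy chains is used by Chekuri and Bender [17]. Discarding slow machines at a loss of $O(\sqrt m)$ is an idea of Jaffe [18].

## 2 Problem formulation

We use the model of [1]. A job is a DAG $G=(V,E)$ on $n$ tasks. Task $j$ has size $w_j>0$, and edge $(j,k)$ carries $w_{j,k}\ge0$ units of data. Machine $i$ has speed $s_i$ and runs one task at a time, without preemption. Identical machines have speed $1$.

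A *network* specifies link speeds $s_{i,i'}\in(0,\infty]$, including local speeds $s_{i,i}$. If $j$ runs on $i$ and $k$ runs on $i'$, edge $(j,k)$ causes a delay of $w_{j,k}/s_{i,i'}$. "Without communication" means that all link speeds are infinite.

A *list* is a topological order of $G$. A *plan* consists of a list and an assignment $h:V\to\{1,\dots,m\}$. To execute a plan, each machine runs its tasks in list order, and starts each one as soon as the machine is free and the data have arrived. Any fixed choice of queues that does not deadlock is a plan.

To bound the makespan of a plan, it suffices to find times $t_j\ge0$ such that

$$
\begin{aligned}
t_k&\ge t_j+w_j/s_{h(j)}+w_{j,k}/s_{h(j),h(k)} &&\text{for }(j,k)\in E,\\
t_k&\ge t_j+w_j/s_{h(j)} &&\text{if }h(j)=h(k)\text{ and }j\text{ is listed before }k.
\end{aligned}\tag{1}
$$

By induction along the list, the execution then starts each task $j$ by time $t_j$.

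Let $W=\sum_j w_j$. Let $P$ be the largest total size of a path in $G$, and $D$ the largest total data on a path. We write $\mathrm{OPT}$ for the optimal makespan without communication and without a prescribed list; this is $\mathrm{OPT}^{(i)}$ in [1]. On identical machines, $\mathrm{OPT}\ge\max\{W/m,P\}$. Finally, set

$$C=D/s_{\min},\qquad s_{\min}=\min_{i,i'}s_{i,i'}.$$

We quote the bounds of [1, 3] with this $C$. The statements in [1] use a finer quantity, measured along a *terminal chain* that follows last-finishing predecessors. Such a chain can miss the delay that matters. For example, take two identical machines with all link speeds $1$. Let tasks of sizes $1$ and $2$ precede a third task, and let only the smaller one send data. Under GETF the terminal chain carries no data, however long the transfer takes. The argument of [1] gives the bound with our $C$ if the chain instead follows the predecessor $j$ of $k$ that maximizes its completion time plus $w_{j,k}/s_{\min}$. None of our proofs relies on these earlier bounds.

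## 3 Rising Thresholds Scheduling

This section describes how we assign tasks to identical machines for a given list. We number the tasks $1,\dots,n$ in list order.

### 3.1 An Assignment Rule for Equal Sizes

Scale the sizes to $1$. The *level* of a task is the largest number of tasks on a path ending at it. Rank the tasks by increasing level, breaking ties by *decreasing* index. The *key* $v_j$ is twice the rank of $j$. The keys are the distinct even numbers $2,\dots,2n$, and they have two properties.

- **(K1)** If $(j,k)\in E$, then $j<k$ and $v_j<v_k$.
- **(K2)** A set of tasks whose keys increase along the list has at most $P$ members, because the tie-breaking forces their levels to increase strictly.

The algorithm maintains integer thresholds

$$0=\theta_0(j)\le\theta_1(j)\le\dots\le\theta_m(j)=2n+1,\qquad j=1,\dots,n.$$

Machine $i$ *reserves a slot* for task $j$ if $\theta_{i-1}(j)\le v_j\le\theta_i(j)$. Let $x_i(j)\in\{0,1\}$ indicate this. A task whose key equals a threshold has slots on several machines. It will use one and leave the others idle.

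For $1\le i<m$, define the *imbalance*

$$\phi_i(j)=x_{i+1}(j)-x_i(j),\qquad \phi_i(S)=\sum_{j\in S}\phi_i(j).$$

A *run* of $\theta_i$ is a maximal interval of list positions on which $\theta_i$ is constant.

**Algorithm 1 (Rising Thresholds).**

1. Set $\theta_0=\dots=\theta_{m-1}\equiv0$ and $\theta_m\equiv2n+1$.
2. While some run of some $\theta_i$, $1\le i<m$, has a suffix $S$ with $\phi_i(S)>0$: take the shortest such suffix of that run, and add $1$ to $\theta_i(j)$ for all $j\in S$.
3. Return $h(j)=\min\{i: v_j\le\theta_i(j)\}$.

### 3.2 An Assignment Rule for Arbitrary Sizes

If we cut tasks into equal pieces and apply Algorithm 1, one task may be spread over many machines. We therefore run it on only a fifth of the machines, keep the resulting start times, and use the remaining machines to make the tasks whole.

Let $\lhd$ be a strict partial order on $V$. A function $u:V\to\mathbb R_{\ge0}$ is *monotone* if $j\lhd k$ implies $u_j\le u_k$. Write

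$$j\to_u k\quad\text{if}\quad j\lhd k\ \text{ and }\ u_k\ge u_j+w_j.$$

This is again a strict partial order, and we call its chains *$u$-lanes*. The size of a lane is the total size of its tasks.

**Algorithm 2.**

1. Let $q=\lceil m/5\rceil$ and $\delta=W/(nm)$. Replace each task $j$ by a path of $\lceil w_j/\delta\rceil$ pieces of size $\delta$, listed consecutively. An edge $(j,k)$ now joins the last piece of $j$ to the first piece of $k$.
2. Run Algorithm 1 on the pieces with $q$ machines, and execute the plan without communication. Let $r_j$ be the start time of the first piece of $j$. Define $j\lhd k$ if $j<k$ and $r_j<r_k$. Group the tasks by the machine of their first piece.
3. Set $u_k=\sum_{j\lhd k}w_j$ and $\Lambda=30W/m$. Let $H$ be the least of $\Lambda,2\Lambda,4\Lambda,\dots$ that is at least $W$.
4. While $H>\Lambda$, perform the following round.
   - Set $R=V$. While $R$ contains a $(u/4)$-lane of size at least $H/24$, remove its tasks from $R$ and from their groups, and make them a new group.
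   - For each $k\in V$, let $g_k$ be the largest size of a possibly empty $u$-lane inside $\{j\in R: j\to_u k\}$.
   - Replace $u$ by $u/4+3g/4$, and $H$ by $H/2$.
5. Give each group its own machine.

### 3.3 A Comparison with Earliest-Start Placement

The obvious alternative is to append each task to the machine on which it can start first. This can lose a factor arbitrarily close to $m$, even without communication.

**Example 1.** Take $m$ disjoint copies of a path of $L$ unit tasks whose last task has $m$ unit successors. List the copies one after another. Earliest-start placement spreads the successors of each copy over all machines, so the next copy must wait for them. The makespan is $m(L+1)$. Giving each copy its own machine obeys the same list and has makespan $L+m$.

## 4 Results

### 4.1 Identical Machines

Our main result holds for every list, however badly it was chosen.

**Theorem 4.1.** *Consider $m$ identical machines without communication. For every job and every list, one can compute in polynomial time an assignment such that*

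*(a) $C_{\max}\le W/m+(1-1/m)P$, if all tasks have the same size;*

*(b) $C_{\max}\le36W/m+P$, for arbitrary sizes.*

We are therefore free to choose the list for the sake of communication alone.

**Theorem 4.2.** *Consider $m$ identical machines. From the job and $m$, one can compute in polynomial time a single plan that satisfies, on every network,*

$$C_{\max}\le\Big(2-\frac1m\Big)\mathrm{OPT}+C$$

*if all tasks have the same size, and $C_{\max}\le37\,\mathrm{OPT}+C$ for arbitrary sizes.*

The data volumes are arbitrary in both cases. For equal sizes, neither theorem can be improved.

**Proposition 4.3.** *Let $m\ge2$ and $\alpha<2-1/m$, and consider unit tasks on identical machines.*

*(a) For some job and list, every assignment has makespan greater than $\alpha\,\mathrm{OPT}$ without communication.*

*(b) For some job, no plan satisfies $C_{\max}\le\alpha\,\mathrm{OPT}+C$ on every network, where local links may also be slow.*

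It is useful to compare Theorem 4.2 with what follows from freezing a network-aware schedule. Suppose a scheduler guarantees $A+C$, where $A$ does not depend on the network. Run it on the network with equal link speeds for which $C=A/\varepsilon$, and keep its queues. The makespan of a plan is monotone in the delays and grows at most proportionally with them. So this plan has makespan at most

$$\max\{(1+1/\varepsilon)A,\ (1+\varepsilon)C\}\tag{2}$$

on every network. The first term diverges as the coefficient of $C$ approaches $1$. Theorem 4.2 removes this trade-off.

### 4.2 Related Machines

When machine speeds differ, the trade-off in (2) is unavoidable. The machine speeds are known to the planner throughout.

**Theorem 4.4.** *Consider $m$ related machines.*

*(a) For every job and list, some assignment has makespan at most $73\sqrt m\,\mathrm{OPT}$ without communication. For every job, some plan satisfies $C_{\max}\le73\sqrt m\,\mathrm{OPT}+C$ on every network. Both can be computed in polynomial time.*

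*(b) For every $m\ge4$ there is an instance with unit tasks and two machine speeds that has the following properties. For some list, every assignment has makespan at least $(\sqrt m/30)\mathrm{OPT}$ without communication. Moreover, if $\varepsilon\ge0$ and a plan satisfies $C_{\max}\le\alpha\,\mathrm{OPT}+(1+\varepsilon)C$ on every network, then*

$$\alpha\ge\tfrac1{35}\min\{\sqrt m,\ 1/\varepsilon\},$$

*where $1/0=\infty$. This holds even if we allow only networks with free local communication and one common speed between distinct machines.*

Thus the factor $O(\log m/\log\log m)$ of GETF becomes $\Theta(\sqrt m)$ as soon as a single number, the common link speed, is withheld. The lower bound holds regardless of computation time.

## 5 Proofs

We first describe the state in which Algorithm 1 stops, and deduce the upper bounds for identical machines. We then prove tightness and turn to related machines.

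### 5.1 A Balance Principle

Let $f_i(k)=\sum_{j\le k}x_i(j)$ be the number of slots that machine $i$ reserves for the first $k$ tasks. One can think of it as the clock of machine $i$. The principle says that the clocks are always sorted, and that a threshold moves only when the two clocks next to it agree.

**Lemma 5.1 (Balance Principle).** *Algorithm 1 stops after at most $mn(2n+1)$ iterations. At that point $\theta_i(j)$ is nondecreasing in both $i$ and $j$. For $1\le i<m$ and $0\le k\le n$,*

$$f_i(k)\le f_{i+1}(k),$$

*with equality whenever $k$ is the last position of a run of $\theta_i$, and in particular for $k=n$.*

*Proof.* We maintain two invariants.

- **(I1)** $\theta_i(j)$ is nondecreasing in $i$ and in $j$.
- **(I2)** For $1\le i<m$, every prefix $X$ of every run of $\theta_i$ has $\phi_i(X)\ge0$.

Initially only machine $m$ reserves slots, so both hold. Write $[\cdot]$ for an indicator. Under (I1) we have

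$$x_i(j)=[v_j\le\theta_i(j)]-[v_j<\theta_{i-1}(j)],\tag{3}$$

and hence

$$\phi_i(j)=[v_j\le\theta_{i+1}(j)]+[v_j<\theta_{i-1}(j)]-[v_j<\theta_i(j)]-[v_j\le\theta_i(j)].\tag{4}$$

Consider an iteration that raises $\theta_i$ from $y$ to $y+1$ on $S=\{a,\dots,b\}$. Before the raise, $\phi_i(S)\ge1$, and every proper suffix of $S$ has imbalance at most $0$. Therefore

$$\phi_i(X)\ge1\quad\text{for every nonempty prefix }X\text{ of }S.\tag{5}$$

*(i) The raise preserves (I1).* Applying (5) to $X=\{a\}$ gives $x_{i+1}(a)=1$ and $x_i(a)=0$. Thus $y<v_a\le\theta_{i+1}(a)$, and so $\theta_{i+1}\ge y+1$ throughout $S$. Since $b$ ends a run, either $b=n$ or $\theta_i(b+1)\ge y+1$. Both kinds of monotonicity survive.

*(ii) The raise preserves (I2).* For $i'\ne i$, the runs of $\theta_{i'}$ are unchanged, and by (4) no value $\phi_{i'}(j)$ decreases.

By (4), the value $\phi_i(j)$ changes only if $j\in S$ and $v_j\in\{y,y+1\}$, and then it drops by exactly $1$. The keys are distinct and even, so at most one task is affected. By (5), every prefix of $S$ still has nonnegative imbalance.

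At most two runs of $\theta_i$ are new. One is what remains of the old run, which is a prefix of it. The other is $S$, possibly joined to the following run. All prefixes of both have nonnegative imbalance.

*(iii) Termination.* Each iteration increases $\sum_{i,j}\theta_i(j)$, and by (I1) no threshold exceeds $2n+1$. This bounds the number of iterations.

At the end, every run of $\theta_i$ has imbalance at most $0$ by the stopping rule, and at least $0$ by (I2). Hence $f_{i+1}(k)-f_i(k)=\phi_i(\{1,\dots,k\})$ equals the imbalance of a prefix of one run. It is nonnegative, and it is zero if $k$ ends that run. ∎

### 5.2 Proof of Theorem 4.1

**Part (a).** Take unit sizes, so that $W=n$. Machine $h(j)$ reserves a slot for $j$. We use that slot by setting

$$t_j=f_{h(j)}(j-1),\qquad\text{so that}\qquad t_j+1=f_{h(j)}(j).$$

*(i) Machine order.* If $j<k$ and $h(j)=h(k)=i$, then $t_k=f_i(k-1)\ge f_i(j)=t_j+1$.

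*(ii) Precedence.* Let $(j,k)\in E$. For $j\le l\le k$, define

$$i_l=\min\{i: v_j\le\theta_i(l)\}.$$

Then $i_j=h(j)$, the sequence $i_l$ is nonincreasing, and $i_k\le h(k)$ by (K1).

Let $j\le l<k$. If $i_{l+1}\le i<i_l$, then $\theta_i(l)<v_j\le\theta_i(l+1)$. So $l$ ends a run of $\theta_i$, and Lemma 5.1 gives $f_i(l)=f_{i+1}(l)$. It follows that

$$f_{i_l}(l)=f_{i_{l+1}}(l)\le f_{i_{l+1}}(l+1).$$

Chaining these relations, and using that the clocks are sorted, we obtain

$$t_j+1=f_{i_j}(j)\le f_{i_{k-1}}(k-1)=f_{i_k}(k-1)\le f_{h(k)}(k-1)=t_k.$$

*(iii) Makespan.* The times satisfy (1). By Lemma 5.1, all $f_i(n)$ have a common value $T$, and so $C_{\max}\le T$. Summing (3) over $i$ gives

$$\sum_{i=1}^m x_i(j)=1+|\{1\le i<m:\theta_i(j)=v_j\}|.$$

Fix $i$. Since $\theta_i$ is nondecreasing and the keys are distinct, the tasks with $v_j=\theta_i(j)$ have keys that increase along the list. By (K2), there are at most $P$ of them. Therefore

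$$mT=\sum_{i,j}x_i(j)\le W+(m-1)P,$$

which proves (a).

**Part (b).** We first analyze one round of Algorithm 2.

**Lemma 5.2.** *Suppose a round starts with a monotone $u:V\to[0,H]$ for which every group is a $u$-lane. Then the round creates at most $24W/H$ groups. The function $u'=u/4+3g/4$ is monotone with values in $[0,H/2]$, and after the round every group is a $u'$-lane.*

*Proof.* The new groups are disjoint and each has size at least $H/24$, which bounds their number. Let $R$ be the set left after they have been removed.

We claim that every $u$-lane $X\subseteq R$ has size at most $H/3$. The intervals $[u_j,u_j+w_j)$, $j\in X$, are disjoint. So the size of $X$ is at most the length of the union of the stretched intervals $I_j=[u_j,u_j+4w_j)$, $j\in X$.

We apply the standard covering argument for intervals. Take a minimal subfamily with the same union, and order it from left to right. By minimality, only consecutive members can meet. The odd-numbered members are therefore pairwise disjoint, and so are the even-numbered ones. Tasks of $X$ with disjoint stretched intervals form a $(u/4)$-lane, and such a lane in $R$ has size less than $H/24$. The union thus has length at most $2\cdot4\cdot H/24=H/3$, as claimed.

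It follows that $0\le g\le H/3$, so $0\le u'\le H/4+H/4$. Since $u$ is monotone, $j\to_u k\lhd l$ implies $j\to_u l$. Hence $g$ is monotone, and so is $u'$.

Finally, let $j\lhd k$ lie in the same group after the round. If the group is new, then

$$u'_k-u'_j\ge(u_k-u_j)/4\ge w_j.$$

Otherwise $j\in R$ and $j\to_u k$. Appending $j$ to a lane that attains $g_j$ shows that $g_k\ge g_j+w_j$. Hence $u'_k-u'_j\ge w_j/4+3w_j/4=w_j$. ∎

We now complete the proof of (b). There are at most $n(m+1)$ pieces. Rounding increases the total size, and the size of any path, by at most $n\delta=W/m$. By part (a), the schedule of the pieces has makespan

$$T\le\frac{W+W/m}{q}+\Big(1-\frac1q\Big)\Big(P+\frac Wm\Big)\le P+\frac{6W}{m}.$$

Each task has $r_j+w_j\le T$. Each edge $(j,k)$ has $r_k\ge r_j+w_j$, and in particular $j\lhd k$.

Each initial group is a $\lhd$-chain, because its first pieces run on one machine in list order. The initial $u$ takes values in $[0,W]$ and satisfies $u_k\ge u_j+w_j$ whenever $j\lhd k$. So the hypothesis of Lemma 5.2 holds initially, and by induction it holds after every round.

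At the end, $u$ is monotone with values in $[0,\Lambda]$, and every group is a $u$-lane. The number of groups created is at most

$$24W\Big(\frac1{2\Lambda}+\frac1{4\Lambda}+\cdots\Big)=\frac{24W}{\Lambda}=\frac{4m}{5}.$$

In total there are at most $\lceil m/5\rceil+\lfloor4m/5\rfloor=m$ groups.

Set $t_j=r_j+u_j$. Along an edge $(j,k)$, the function $r$ increases by at least $w_j$ and $u$ does not decrease. If $j<k$ share a group, then $j\to_u k$, so $u$ increases by at least $w_j$ and $r$ does not decrease. Thus (1) holds, and

$$C_{\max}\le T+\Lambda\le P+36W/m.$$

There are $O(\log m)$ rounds. Largest lanes and the values $g_k$ are found by longest-path computations, so the running time is polynomial. ∎

### 5.3 Proof of Theorem 4.2

Let $d_j$ be the largest total data on a path ending at $j$. Then $0\le d_j\le D$, and $d_k\ge d_j+w_{j,k}$ for every edge $(j,k)$. Sort the tasks by nondecreasing $d_j$, breaking ties by a fixed topological order. The result is a list, which we call the *data list*. It does not depend on the network.

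**Lemma 5.3.** *For any machine speeds, if a plan uses the data list and has makespan $T$ without communication, then it has makespan at most $T+C$ on every network.*

*Proof.* Let $t_j$ be the start times without communication, and set $t'_j=t_j+d_j/s_{\min}$. Along an edge $(j,k)$, the added term grows by at least $w_{j,k}/s_{\min}$, which covers the delay. Along a machine's queue it does not decrease, by the choice of the list. So $t'$ satisfies (1), and $t'_j\le t_j+C$ for all $j$. ∎

Theorem 4.2 follows by applying Theorem 4.1 to the data list, and then using Lemma 5.3 and $\mathrm{OPT}\ge\max\{W/m,P\}$. ∎

### 5.4 Proof of Proposition 4.3

**Part (a).** Let $B$ be a large integer. The job has $m$ *rows*. Each row is a path of $B^2$ tasks, divided into $B$ consecutive *segments* of $B$ tasks. For $1\le i<m$ and $1\le b\le B$, a *connector* task $z_{i,b}$ follows the last task of segment $b$ in row $i$, and precedes the first task of segment $b$ in row $i+1$. The list is

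$$\text{row }1,\ z_{1,B},\dots,z_{1,1},\ \text{row }2,\ z_{2,B},\dots,z_{2,1},\ \dots,\ \text{row }m.$$

To bound $\mathrm{OPT}$, divide time into phases of length $B+1$. In phase $i+b-1$, let machine $i$ run segment $b$ of row $i$, followed by $z_{i,b}$ if $i<m$. This is feasible, so $\mathrm{OPT}\le(B+m-1)(B+1)$.

Now fix any assignment for the list, and choose $b\in\{1,\dots,B\}$ uniformly at random. For $1\le i<m$, let $Z_i$ be the set of indices $b'$ with $h(z_{i,b'})=h(z_{i,b})$. The machines split the $B$ indices into at most $m$ classes, so Cauchy–Schwarz gives $\mathbb E|Z_i|\ge B/m$.

Put $\mathrm{lo}_i=\min Z_i$ and $\mathrm{hi}_i=\max Z_i$, and set $\mathrm{lo}_0=1$ and $\mathrm{hi}_m=B$. In row $i$, consider the stretch from segment $\mathrm{lo}_{i-1}$ to segment $\mathrm{hi}_i$. It is nonempty because it contains segment $b$.

The stretch in row $i$ ends before $z_{i,\mathrm{hi}_i}$ starts. That connector runs no later than $z_{i,\mathrm{lo}_i}$, because they share a machine and connectors are listed in decreasing order. In turn, $z_{i,\mathrm{lo}_i}$ precedes the stretch in row $i+1$. So the $m$ stretches run one after another, and

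$$C_{\max}\ge B\sum_{i=1}^m(\mathrm{hi}_i-\mathrm{lo}_{i-1}+1)=B\Big(B+\sum_{i=1}^{m-1}(\mathrm{hi}_i-\mathrm{lo}_i+1)\Big)\ge B\Big(B+\sum_{i=1}^{m-1}|Z_i|\Big).$$

Taking expectations gives $C_{\max}\ge(2-1/m)B^2$. This exceeds $\alpha\,\mathrm{OPT}$ for large $B$.

**Part (b).** Number the tasks of this job $1,\dots,n$ in list order, and put no data on its edges. Add a source task that sends $j$ units to each task $j$, and a sink task that receives $n-j$ units from each task $j$. Then $D=n$, and $\mathrm{OPT}$ grows by at most $2$.

Suppose some machine runs $k$ before $j$, where $k>j$. If all link speeds, including local ones, equal $s$, the makespan is at least $(k+n-j)/s\ge C+1/s$. This violates the guarantee for small $s$. Otherwise every machine follows the list. By the bound in (a), the guarantee then fails without communication when $B$ is large. ∎

### 5.5 Proof of Theorem 4.4

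**Part (a).** Scale the largest speed to $1$ and let $S=\sum_i s_i$. Then $\mathrm{OPT}\ge\max\{P,W/S\}$. Let $k$ be the number of machines of speed at least $1/\sqrt m$, so that $S\le k+\sqrt m$.

If $k<\sqrt m$, use only the fastest machine. The makespan is $W\le S\cdot\mathrm{OPT}\le2\sqrt m\,\mathrm{OPT}$.

Otherwise $S\le2k$. Apply Theorem 4.1(b) with $k$ identical machines, and run that assignment on the $k$ fastest machines. Every task is slowed by a factor of at most $\sqrt m$, so

$$C_{\max}\le\sqrt m\,(P+36W/k)\le73\sqrt m\,\mathrm{OPT}.$$

The statement about networks follows by using the data list and Lemma 5.3.

**Part (b).** The proof has four steps.

*(i) The instance.* Let $B=\lfloor\sqrt m\rfloor\ge\sqrt m/2$. One *fast* machine has speed $B$, and the others have speed $1$. All tasks have unit size. They form

- two sets $X$ and $Y$, of $B^2$ tasks each;
- two paths $a_1\to\dots\to a_B$ and $c_1\to\dots\to c_B$;
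- sets $M_1,\dots,M_B$, of $B$ tasks each, with edges $a_b\to j\to c_b$ for all $j\in M_b$.

In addition, for every $b$, each task of $X$ has an edge to $a_b$ carrying $b$ units, and $c_b$ has an edge to each task of $Y$ carrying $B-b$ units. All other edges carry no data. A path from $a_b$ can reach $c_{b'}$ only if $b'\ge b$, so $D=B$.

We have $\mathrm{OPT}\le5$. Indeed, one unit of time suffices for each of the following in turn: $X$, the first path, the union of the $M_b$, the second path, and $Y$.

*(ii) A bound without communication.* Let a plan have makespan $T$ without communication. Suppose that, for some integer $\Delta\ge1$,

$$c_b\text{ runs before }a_{b'}\text{ whenever both are on the fast machine and }b'\ge b+\Delta.\tag{6}$$

We claim that $T\ge B/(\Delta+2)$.

Each of the two paths has at most $T$ tasks on slow machines. So at least $B-2T$ indices $b$ have both $a_b$ and $c_b$ on the fast machine. At least $(B-2T)/\Delta$ of them lie in one residue class modulo $\Delta$. For these indices, the time intervals from the end of $a_b$ to the start of $c_b$ are disjoint by (6).

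Each such interval contains the execution of $M_b$. It has length at least $1$, because either some task of $M_b$ runs at speed $1$, or all $B$ of them run on the fast machine. Hence $T\ge(B-2T)/\Delta$, which proves the claim.

*(iii) A prescribed list.* For the list

$$X,\ a_1,M_1,c_1,\ a_2,M_2,c_2,\ \dots,\ a_B,M_B,c_B,\ Y,$$

every assignment satisfies (6) with $\Delta=1$. So $T\ge B/3\ge(\sqrt m/30)\mathrm{OPT}$.

*(iv) An unknown network.* For $\lambda\ge0$, consider the network with free local communication and speed $1/\lambda$ between distinct machines. It has $C=\lambda B$. Suppose a plan satisfies $C_{\max}\le\alpha\,\mathrm{OPT}+(1+\varepsilon)\lambda B$ for all $\lambda$. Taking $\lambda=0$ gives $T\le5\alpha$.

If $X$ or $Y$ lies entirely on one machine, then $T\ge B$. Otherwise each $a_{b'}$ receives $b'$ units from another machine, and each $c_b$ sends $B-b$ units to another machine. In that case, if $a_{b'}$ runs before $c_b$ on the fast machine, then $C_{\max}\ge\lambda(b'+B-b)$. Letting $\lambda\to\infty$ forces $b'-b\le\varepsilon B$. So (6) holds with $\Delta=\lfloor\varepsilon B\rfloor+1$.

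In both cases,

$$5\alpha\ge T\ge\frac{B}{\varepsilon B+3}\ge\frac1{\varepsilon+6/\sqrt m}\ge\frac17\min\{\sqrt m,\ 1/\varepsilon\}.\qquad∎$$

## 6 Concluding Remarks

On identical machines, a prescribed list costs only a constant factor without communication, and exactly $2-1/m$ in the worst case for equal sizes. The list can therefore be chosen from the data volumes alone, which gives one plan for all networks. On related machines the same approach costs $\Theta(\sqrt m)$, and no static plan made without the link speeds does better in the worst case.

We have not determined the sharp constant for arbitrary sizes. We know of no job and list for which Graham's bound is unattainable, and the constant $36$ arises only from making the pieces of a task whole again. It would also be interesting to know how well the best assignment for a given list can be approximated on related machines. Our $\Omega(\sqrt m)$ bound compares with the unrestricted optimum and does not address that question.
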